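# On the Quadratic Program for Simple Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Condon proved that the optimal value vector of a stopping simple stochastic game is the only local minimum of a certain non-convex quadratic program with linear constraints. We give a short, self-contained proof. From any feasible vector we build one Markov chain, and we show that a small step towards its vector of hitting probabilities stays feasible and lowers the objective, unless the objective is already zero. This step uses neither game theory nor the stopping assumption. Stopping is needed only to identify the zeros of the objective with the optimal value vector. We also reprove, by largely known methods, Condon's bounds for her other two correct algorithms on stopping games.

## 1 Introduction

This paper concerns the main theorem of Condon [2], which reduces the solution of a stopping simple stochastic game to local optimization. She associates with the game a quadratic function $F$ on a polyhedron, and proves that the only local minimum of $F$ is the optimal value vector. The difficulty is that $F$ is not convex, so a way down has to be exhibited at every other point.

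Our result is a simpler proof of this theorem. Given a feasible vector $v$, we replace each player's choice by a biased coin, with the bias read off from $v$. If $w$ is the resulting vector of winning probabilities, then
$$F((1-t)v+tw)=(1-t)^2F(v)+t^2F(w).$$
If $F(v)>0$, the right side is less than $F(v)$ for small $t>0$. All we need to know about $w$ is that its entries are probabilities and satisfy the one-step equations of the chain.

Section 1.1 defines the games, Section 1.2 fixes notation, and Section 1.3 discusses earlier proofs. The theorem is proved in Section 2, without appeal to any result of [2] or to Shapley's minimax theorem. Section 3, which the main proof does not use, treats the two remaining correct algorithms of [2]. Section 4 concludes.

### 1.1 Definition and Properties of Simple Stochastic Games

A *simple stochastic game* (SSG) $G$ has nodes $1,\dots,n$. Node $n-1$ is the *0-sink* and node $n$ is the *1-sink*. Every other node is a *max*, *min* or *average* node and has two children, which may coincide.

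A token moves from node to child until it meets a sink, where it stays. The max player chooses the child at max nodes, and the min player chooses at min nodes. At an average node $i$ the token goes to the first child with probability $p_i$ and to the second otherwise. In [2] every $p_i$ is $1/2$. Allowing other values costs nothing.

A *strategy* for a player selects one child at each of that player's nodes. A max strategy $\sigma$ and a min strategy $\tau$ determine a Markov chain, and $v_{\sigma,\tau}(i)$ denotes the probability that this chain reaches the 1-sink from $i$.

#### 1.1.1 Stopping Games

The game is *stopping* if, in each of these chains, a sink can be reached from every node. As the chains are finite, a sink is then reached with probability 1. This is the standing assumption of [2].

#### 1.1.2 Optimal Values

The *optimal value vector* $v^*$ is given by $v^*(i)=\max_\sigma\min_\tau v_{\sigma,\tau}(i)$.

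By a *vector* we always mean an $x\in\mathbb R^n$ with $x(n-1)=0$ and $x(n)=1$. Vectors are compared entrywise. For a node $i$ with children $j,k$, put
$$(Tx)(i)=\begin{cases}\max\{x(j),x(k)\}&\text{if $i$ is a max node,}\\ \min\{x(j),x(k)\}&\text{if $i$ is a min node,}\\ p_ix(j)+(1-p_i)x(k)&\text{if $i$ is an average node,}\end{cases}$$
and put $(Tx)(i)=x(i)$ at the sinks. The following comparison principle is standard.

**Lemma 1.** *Let $G$ be stopping. If $x\le Tx$ then $x\le v^*$, and if $x\ge Tx$ then $x\ge v^*$.*

*Proof.* Suppose $x\le Tx$, and let $\sigma$ select at each max node a child on which $x$ is largest. For any $\tau$, the transition matrix $P$ of $\sigma,\tau$ satisfies $x\le Tx\le Px$. Hence $x\le P^rx$ for all $r$. Since a sink is reached with probability 1, $P^rx\to v_{\sigma,\tau}$. So $x\le v_{\sigma,\tau}$ for every $\tau$, and $x\le v^*$.

If $x\ge Tx$, let $\tau$ select children on which $x$ is smallest. The same argument gives $x\ge v_{\sigma,\tau}$ for every $\sigma$, so $x\ge v^*$. ∎

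### 1.2 Notation

Max and min nodes are called *controlled*. For a controlled node $i$ with children $j,k$, write
$$a_i(x)=x(i)-x(j),\qquad b_i(x)=x(i)-x(k).$$
A vector $x$ is *feasible* if

- $a_i(x)\ge0$ and $b_i(x)\ge0$ at every max node $i$;
- $a_i(x)\le0$ and $b_i(x)\le0$ at every min node $i$;
- $x(i)=(Tx)(i)$ at every average node $i$.

It is *stable at $i$* if $x(i)=(Tx)(i)$, and *stable* if $x=Tx$.

### 1.3 Previous Work

Stochastic games and the operator $T$ go back to Shapley [11].

Condon's proof [2, Section 3.1] shifts every unstable node by a common small amount and solves an auxiliary game on the other nodes. Optimal strategies of auxiliary games are used to bound the movement of those nodes, which shows that $F$ does not increase. For strict decrease, an induction with a case for each type of node constructs a set from which no sink is reached, contradicting the stopping assumption. Křetínský, Ramneantu, Slivinskiy and Weininger [9] generalize the program, and refer to [2] for the statement about local optima.

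A second route goes through linear complementarity. Gärtner and Rüst [5] for SSGs, and Jurdziński and Savani [7] and Hansen and Ibsen-Jensen [6] for discounted games, obtain complementarity problems with P-matrices. Cottle, Pang and Venkateswaran [3] show that, for a class of matrices containing the P-matrices, every Karush–Kuhn–Tucker point of the associated quadratic program solves the complementarity problem. This route requires eliminating the value variables by a matrix inversion, proving the P-matrix property, and arguing with Lagrange multipliers. Our proof has none of these steps.

Two of our ingredients have precedents. First, where all $a_i(v)$ and $b_i(v)$ are nonzero, our direction $w-v$ is twice a Newton step for the equations $a_ib_i=0$. Such steps are standard in interior point methods for complementarity problems; see Kojima, Megiddo, Noma and Yoshise [8]. Second, Dell'Erba, Dumas and Schewe [4, Lemma 2], working with linear objectives for discounted games, preserve feasibility by taking a short step towards the solution of a subgame that retains the tight constraints.

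What we add is to obtain the direction from a Markov chain, and to deal with ties by jumping to a sink. No auxiliary game then has to be solved and no matrix has to be shown invertible. We know of no earlier proof of this form.

## 2 The Quadratic Programming Algorithm

Condon's program is to minimize
$$F(x)=\sum_{i\text{ controlled}}a_i(x)\,b_i(x)$$
over the feasible vectors. At a feasible vector each term is non-negative, and it vanishes exactly when $x$ is stable at $i$. So $F\ge0$ on the feasible region, and its zeros there are the stable vectors.

**Theorem 1 (Condon).** *Let $G$ be a stopping SSG. Then $v^*$ is feasible, $F(v^*)=0$, and $v^*$ is the only local minimum of $F$ on the feasible region.*

### 2.1 An Incorrect Approach

It is tempting to walk straight towards $v^*$, but this can go uphill. Consider a game with four non-sink nodes:

- node 1 is a max node with children 2 and 4;
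- node 2 is a min node whose children are node 3 and the 1-sink;
- node 3 moves to the 1-sink with probability $1/16$, and to node 2 otherwise;
- node 4 moves to each sink with probability $1/2$.

On these nodes $v=(\frac12,0,\frac1{16},\frac12)$ is feasible and $v^*=(1,1,1,\frac12)$. We get
$$F((1-t)v+tv^*)=\tfrac1{16}(1-t)^2+\tfrac14\,t(1-t),$$
which increases at $t=0$. The cross term in $t(1-t)$ is to blame, so we choose a target for which it vanishes.

### 2.2 A Descent Direction

**Lemma 2.** *Let $v$ be a feasible vector of any SSG, stopping or not. There is a vector $w\in[0,1]^n$ such that $v_t=(1-t)v+tw$ is feasible for all sufficiently small $t>0$, and*
$$F(v_t)=(1-t)^2F(v)+t^2F(w).$$

*Proof.* Define a Markov chain that agrees with $G$ at the sinks and the average nodes. At a controlled node $i$ with children $j,k$, write $a=a_i(v)$ and $b=b_i(v)$. By feasibility, these numbers do not have opposite signs.

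- If $a$ and $b$ are not both zero, move to $j$ with probability $b/(a+b)$ and to $k$ with probability $a/(a+b)$.
- If $a=b=0$, jump to the 1-sink if $i$ is a max node, and to the 0-sink if $i$ is a min node.

Let $w(i)$ be the probability of reaching the 1-sink from $i$. In the first case, conditioning on the first move gives $(a+b)w(i)=b\,w(j)+a\,w(k)$, that is,
$$b\,a_i(w)+a\,b_i(w)=0.\tag{1}$$
In the second case (1) holds trivially. Therefore
$$a_i(v_t)\,b_i(v_t)=\big((1-t)a+t\,a_i(w)\big)\big((1-t)b+t\,b_i(w)\big)=(1-t)^2ab+t^2a_i(w)\,b_i(w).$$
Summing over $i$ gives the identity.

It remains to check feasibility. Both $v$ and $w$ satisfy the equations at the average nodes, and an inequality that is strict at $v$ still holds at $v_t$ for small $t$. So it is enough that $w$ satisfy each inequality that is tight at $v$. By symmetry, say $a=0$. If $b\ne0$, then (1) gives $a_i(w)=0$. If $b=0$, then $w(i)=1\ge w(j)$ at a max node, and $w(i)=0\le w(j)$ at a min node. ∎

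### 2.3 Proof of Theorem 1

If $v$ is feasible and $F(v)>0$, then Lemma 2 gives feasible vectors $v_t\to v$ with
$$F(v_t)=F(v)-2tF(v)+O(t^2)<F(v).\tag{2}$$
So a local minimum has $F(v)=0$. It is then stable, and equals $v^*$ by Lemma 1.

To see that the value $0$ is attained, let $K$ be the compact set of feasible vectors in $[0,1]^n$. It is non-empty: send every max node to the 1-sink and every min node to the 0-sink, and take the probabilities of reaching the 1-sink. Let $v$ minimize $F$ on $K$. Since $v_t\in K$ for small $t$, (2) forces $F(v)=0$. Hence $v=v^*$ as before, and $v^*$ is a global minimum. ∎

The proof gives a little more. By (2), the derivative of $F$ in the feasible direction $w-v$ is exactly $-2F(v)$. So in a stopping game, $v^*$ is even the only first-order stationary point.

In a game that is not stopping, the same argument shows that the local minima are exactly the stable vectors. These need not be unique, as is shown by a max node whose children are itself and the 0-sink.

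## 3 The Other Correct Algorithms

Lemma 1 also gives brief proofs of the other two positive results of [2]. We include them for completeness and claim no new method. Throughout, $G$ is stopping and has $m$ max nodes. The auxiliary games below are also stopping, because each only fixes or randomizes some choices of $G$, or redirects some nodes to the sinks. By Theorem 1 and Lemma 1, the optimal value vector of each is its unique stable vector.

### 3.1 The Converge From Below Algorithm

For a vector $v$, let $G_v$ be the game in which each max node becomes an average node. This node moves to the child with the larger $v$-value, and tosses a fair coin in case of a tie.

Given numbers $x(i)\in[0,1]$ at the min nodes, let $G[x]$ be the game in which each min node $i$ jumps to the 1-sink with probability $x(i)$ and to the 0-sink otherwise. Its optimal value vector $U(x)$ is the unique vector that agrees with $x$ at the min nodes and is stable in $G$ at all other nodes.

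> **algorithm** Converge From Below
> $v\leftarrow U(0)$
> **repeat**
> &emsp; let $x$ maximize $\sum_i x(i)$ over the feasible vectors of $G_v$
> &emsp; $v\leftarrow U(x)$
> **until** $v$ is stable

Condon bounds the number of iterations by $2^{O(n)}$. Auger, Badin de Montjoye and Strozecki [1] give a finer analysis, viewing the algorithm as strategy improvement.

**Theorem 2.** *On a stopping SSG, this algorithm halts with $v=v^*$ after at most $3^m$ iterations.*

*Proof.* Let $T_v$ be the operator of $G_v$. As $G_v$ has no max nodes, each of its feasible vectors $y$ satisfies $y\le T_vy$. By Lemma 1, $x$ is therefore the optimal value vector of $G_v$.

We claim that $v\le Tv$ at the start of each iteration. Only the min nodes need checking, and for $U(0)$ this is clear. Assume the claim for $v$. Since $T_vv=Tv$, Lemma 1 in $G_v$ gives $v\le x$, with $v\ne x$ unless $v$ is stable in $G$.

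At a max node, $x$ is an average of its values at the children. So Lemma 1 in $G[x]$ gives $x\le v'$, where $v'=U(x)$. For a min node $i$ with child $j$ we then have $v'(i)=x(i)\le x(j)\le v'(j)$, which proves the claim for $v'$.

Thus $\sum_ix(i)$ increases strictly from one iteration to the next, and no game $G_v$ occurs twice. There are at most $3^m$ such games. The final $v$ is stable, so it is $v^*$. ∎

### 3.2 The Randomized Hoffman-Karp Algorithm

Let $G_\sigma$ be $G$ with the max strategy fixed to $\sigma$. Let $T_\sigma$ be its operator and $v_\sigma$ its optimal value vector, and put $\phi(\sigma)=\sum_iv_\sigma(i)$. Let $S(\sigma)$ be the set of max nodes at which the unselected child has strictly larger $v_\sigma$-value than the selected one. If $S(\sigma)$ is empty, then $v_\sigma$ is stable in $G$ and equals $v^*$.

> **algorithm** Randomized Hoffman-Karp
> let $\sigma$ be any max strategy
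> **while** $S(\sigma)\neq\emptyset$
> &emsp; draw $2n$ uniformly random non-empty subsets of $S(\sigma)$
> &emsp; for each subset, form the strategy that differs from $\sigma$ exactly on it
> &emsp; replace $\sigma$ by one of these strategies with largest $\phi$

Condon's version starts from an arbitrary min strategy as well, which adds at most one iteration. Her bound on the expected number of iterations is $2^{m-f(m)}+2^{o(m)}$ for any $f(m)=o(m)$, and it follows from the next theorem.

The argument is that of Mansour and Singh [10] for Markov decision processes, with their case split replaced by the Cauchy–Schwarz inequality. They obtain the slightly better bound $O(2^{0.78m})$ for a related rule, and Tripathi, Valkanova and Kumar [13] obtain it for SSGs.

**Theorem 3.** *On a stopping SSG, this algorithm halts with $v_\sigma=v^*$, and the expected number of iterations is at most $\sqrt2\cdot3^{m/2}$.*

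*Proof.* Lemma 1, applied in $G_\rho$ to the vector $v_\sigma$, gives two facts.

(a) If $\rho\ne\sigma$ and they differ only within $S(\sigma)$, then $T_\rho v_\sigma\ge v_\sigma$ and $T_\rho v_\sigma\ne v_\sigma$. So $\phi(\rho)>\phi(\sigma)$.

(b) If $\rho$ agrees with $\sigma$ on $S(\sigma)$, then $T_\rho v_\sigma\le v_\sigma$. So $\phi(\rho)\le\phi(\sigma)$.

By (a), the algorithm halts, after visiting strategies $\sigma_1,\dots,\sigma_{N+1}$ with strictly increasing $\phi$.

The sets $S(\sigma_r)$ are distinct. Indeed, suppose that $S(\sigma_q)=S(\sigma_r)$ with $q<r$, and let $\rho$ agree with $\sigma_q$ on this set and with $\sigma_r$ elsewhere. Then (a) and (b) give $\phi(\sigma_r)\le\phi(\rho)\le\phi(\sigma_q)$, a contradiction. Writing $k_r=|S(\sigma_r)|$ and comparing with the sum over all sets of max nodes, we get
$$\sum_{r=1}^N2^{-k_r}\le(3/2)^m.$$

Let $D_r$ count the max strategies $\rho$ with $\phi(\sigma_r)<\phi(\rho)\le\phi(\sigma_{r+1})$, so that $\sum_rD_r\le2^m$. In iteration $r$, the first sample is uniform among $2^{k_r}-1$ strategies, each with $\phi>\phi(\sigma_r)$. Its expected position, when these are listed in increasing order of $\phi$, is $2^{k_r-1}$. As $\sigma_{r+1}$ is at least as good as this sample, the expectation of $D_r$ given the past is at least $2^{k_r-1}$. Hence
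$$\mathbb E\sum_{r=1}^N2^{k_r}\le2^{m+1}.$$

By Cauchy–Schwarz, $N^2\le\big(\sum_r2^{-k_r}\big)\big(\sum_r2^{k_r}\big)$. Therefore $(\mathbb EN)^2\le\mathbb E(N^2)\le2\cdot3^m$. ∎

## 4 Conclusions

Condon's program has no spurious local minima because, from any feasible point, a single Markov chain supplies a feasible direction in which every term of the objective shrinks at the same relative rate, to first order.

The proof does not bound the number of descent steps, since the permissible step may be very short. Soleymani and Farina [12] have recently given a quasipolynomial algorithm for SSGs by other means. We leave open whether descent along the direction of Lemma 2 can be made comparably fast.

## References

[1] Auger, D., X. Badin de Montjoye and Y. Strozecki. A generic strategy improvement method for simple stochastic games, *Proc. MFCS*, 2021. arXiv:2102.04922.

[2] Condon, A. On algorithms for simple stochastic games, *DIMACS Series in Discrete Mathematics and Theoretical Computer Science* 13:51–71, 1993.

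[3] Cottle, R. W., J.-S. Pang and V. Venkateswaran. Sufficient matrices and the linear complementarity problem, *Linear Algebra and its Applications* 114/115:231–249, 1989.

[4] Dell'Erba, D., A. Dumas and S. Schewe. An objective improvement approach to solving discounted payoff games, arXiv:2310.01008, 2023.

[5] Gärtner, B. and L. Rüst. Simple stochastic games and P-matrix generalized linear complementarity problems, *Proc. FCT*, 2005.

[6] Hansen, T. D. and R. Ibsen-Jensen. The complexity of interior point methods for solving discounted turn-based stochastic games, arXiv:1304.1888, 2013.

[7] Jurdziński, M. and R. Savani. A simple P-matrix linear complementarity problem for discounted games, *Proc. CiE*, 2008.

[8] Kojima, M., N. Megiddo, T. Noma and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, 1991.

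[9] Křetínský, J., E. Ramneantu, A. Slivinskiy and M. Weininger. Comparison of algorithms for simple stochastic games, *Information and Computation* 289:104885, 2022.

[10] Mansour, Y. and S. Singh. On the complexity of policy iteration, *Proc. UAI*, 1999. arXiv:1301.6718.

[11] Shapley, L. S. Stochastic games, *Proceedings of the National Academy of Sciences* 39:1095–1100, 1953.

[12] Soleymani, A. and G. Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions, arXiv:2610.30122, 2026.

[13] Tripathi, R., E. Valkanova and V. S. Anil Kumar. On strategy improvement algorithms for simple stochastic games, *Journal of Discrete Algorithms* 9(3):263–278, 2011.
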